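# Coupling Limits of Decentralized Feedback Optimization: Contraction and a Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized feedback optimization, each agent runs a gradient controller that uses only its own diagonal entry of the sensitivity matrix. The weak-coupling condition of Wang et al. allows off-diagonal coupling of order $1/\kappa$, where $\kappa$ is the condition number of the separable objective. We ask how much coupling, in spectral norm, can be allowed if the closed loop must remain contracting uniformly over all such objectives. For algebraic plants with $N\ge\kappa$ scalar agents, and input and output costs with a common curvature range, the answer is $\Theta(\kappa^{-1/4})$. Inner-product norms cannot certify more than $O(\kappa^{-1/2})$. The matching example has two distinct periodic responses to one periodic disturbance. For smaller networks, we determine the threshold up to logarithmic factors. Its exponent in $N$ climbs from $1/4$ toward $1/2$ through infinitely many plateaus. The stability guarantee extends to stable linear dynamic plants for small step sizes.

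## I. Introduction

Power grids and other networked systems operate under loads that are unmeasured and keep changing. Feedback optimization addresses this situation by placing an optimization algorithm in closed loop with the plant [2]. A basic requirement on such a loop is that it forget its initial condition, so that its long-run behavior depends only on the disturbance. Contraction provides this property. It also gives tracking bounds and a unique periodic response to each periodic disturbance [3].

Wang, He, Belgioioso, Bolognani, and Dörfler [1] proposed a controller that needs no communication, because it discards the off-diagonal sensitivities. They identified its stationary points with Nash equilibria and proved convergence for constant disturbances. Their weak-coupling condition makes the update direction strongly monotone, so the update is a Euclidean contraction for small step sizes. The condition allows coupling of order $1/\kappa$. This is restrictive when, for example, output limits are enforced by steep penalties.

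Two established approaches can relax it. One refines the monotonicity test, as in the matrix inequalities of [4]. The other uses weighted maximum norms and diagonal dominance [5]–[7]. In the worst case, these approaches stop at coupling of order $\kappa^{-1/2}$ and $N^{-1/2}$, respectively (Lemma 3.1). Lyapunov and multiplier methods can give weaker conditions for convergence to an equilibrium; see [8] for recent work on related neural network models. However, stability multipliers do not in general preserve incremental properties [9]. To our knowledge, the actual limit for contraction was not known.

We determine this limit for scalar agents whose input and output costs have curvatures in $[1,\kappa]$.

- Coupling up to $\kappa^{-1/4}/100$ guarantees contraction for every network size.
- For $N\ge\kappa$, a network with coupling at most $70\kappa^{-1/4}$ is not contracting in any norm.
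- For general $N$, the threshold is, up to factors logarithmic in $\kappa$,
$$\min_{r\ge1}\ \min\{\kappa,N^{r-1}\}^{-1/(2r)}.$$

The stability proof uses the dyadic chaining of Rademacher and Menshov [10]. Related logarithmic estimates appear in Oswald's analysis of successive over-relaxation [11]. The counterexample borrows from Chazan and Miranker [7] the idea of aligning signs with one matrix row at a time. They achieve the alignment through delays. Here all updates are synchronous and undelayed, and the alignment is produced by the disturbance.

## II. Preliminaries and Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $t_+=\max\{t,0\}$. The diagonal part of a matrix $H$ is $H_{\rm diag}$. Entry $i$ of a signal $v$ at time $k$ is $v_{i,k}$, and $\mathbf 1$ is the all-ones vector.

### B. Problem Formulation

There are $N\ge2$ agents, each with one input and one output. The plant is the linear time-invariant (LTI) system
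$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k+d_k,\tag{1}$$
where $A$ is Schur stable. We assume that the sensitivity matrix $H=C(I-A)^{-1}B+D$ has nonzero diagonal entries. Neglecting transients gives the algebraic plant
$$y_k=Hu_k+d_k.\tag{2}$$
The objectives are those of [1].

**Assumption 2.1.** The objective is $\sum_i\big(\Phi_i^{(1)}(u_i)+\Phi_i^{(2)}(y_i)\big)$. Each $\Phi_i^{(1)}$ is $m_u$-strongly convex and $L_u$-smooth, and each $\Phi_i^{(2)}$ is $m_y$-strongly convex and $L_y$-smooth. Here $0<m_u<L_u$ and $0<m_y<L_y$.

We call such objectives *admissible*. Define the local curvature bounds and their ratio by
$$m=\min_i(m_u+H_{ii}^2m_y),\qquad L=\max_i(L_u+H_{ii}^2L_y),\qquad \kappa=L/m.$$
These $m$ and $L$ differ from the global constants in [1]. The *coupling* of the plant is
$$\epsilon=\|E\|,\qquad E=H_{\rm diag}^{-1}H-I.$$
Throughout, $\kappa\ge2$ and the step size satisfies $0<\eta\le1/L$.

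Our stability results hold in this generality. Sharpness is proved in the *normalized setting*
$$H_{\rm diag}=I,\qquad m_u=m_y=1,\qquad L_u=L_y=\kappa.$$
There, the condition of [1] reads $\epsilon\le(1+\sigma_{\min}^2(H))/(\kappa\,\sigma_{\max}(H))$. Since $1\le\sigma_{\max}(H)\le1+\epsilon$, it implies $\epsilon\le2/(\kappa-1)$.

## III. Contraction of the Decentralized Controller

### A. Decentralized Controller

The controller of [1] is
$$u_{i,k+1}=u_{i,k}-\eta\big(\nabla\Phi_i^{(1)}(u_{i,k})+H_{ii}\nabla\Phi_i^{(2)}(y_{i,k})\big).\tag{3}$$
We call the loop (2)–(3) *uniformly contracting* if there are $\Lambda\ge1$ and $\rho\in(0,1)$ such that
$$\|u_k-u_k'\|\le\Lambda\rho^k\|u_0-u_0'\|\tag{4}$$
for every admissible objective and any two trajectories driven by the same disturbance sequence.

In the normalized setting, the *contraction radius* $\epsilon^*$ is the supremum of all $\bar\epsilon$ such that every plant with coupling at most $\bar\epsilon$ gives a uniformly contracting loop. It depends on $N$, $\kappa$, and $\eta$. Our bounds on it do not depend on $\eta$.

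### B. A Switched-System Interpretation

Let $v=u-u'$. Writing gradient differences through secant slopes gives
$$v_{i,k+1}=v_{i,k}+\eta\big(b_{i,k}(w_{i,k}-v_{i,k})-a_{i,k}v_{i,k}\big),\qquad w_k=-Ev_k,\tag{5}$$
with $a_{i,k}\in[m_u,L_u]$ and $b_{i,k}\in[H_{ii}^2m_y,H_{ii}^2L_y]$. Let $\mathcal P$ be the set of one-step matrices of (5) as the slopes range over these intervals.

**Theorem 3.1.** The following statements are equivalent.

1. The loop is uniformly contracting.
2. For some $\Lambda$ and $\rho<1$, (4) holds for all admissible objectives and all *constant* disturbances.
3. For some $\Lambda$ and $\rho<1$, every product of $k$ matrices in $\mathcal P$ has norm at most $\Lambda\rho^k$.
4. For some norm $\|\cdot\|_*$ and $\rho<1$, we have $\|Pv\|_*\le\rho\|v\|_*$ for all $P\in\mathcal P$ and all $v$.

*Proof:* See Appendix A. ∎

Thus the radius is unchanged if disturbances are constant, as they are in [1]. The usual choices of norm in item 4 have the following limits.

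**Lemma 3.1.** Consider the normalized setting.

1. If $14/\sqrt{\kappa-1}<\epsilon\le1$, there is a plant with coupling $\epsilon$ for which no inner-product norm satisfies item 4.
2. If $\epsilon\ge4/\sqrt N$, there is a plant with coupling $\epsilon$ for which no weighted maximum norm satisfies item 4.

*Proof:* See Appendix B. ∎

## IV. Performance Analysis

Our results are expressed through
$$\Gamma=\max_{r=1,2,\dots}\min\{\kappa,N^{r-1}\}^{1/(2r)}.\tag{6}$$
Let $p=\lceil\ln\kappa/\ln N\rceil$. The terms in (6) increase for $r\le p$ and decrease for $r\ge p+1$. Hence
$$\Gamma=\max\big\{N^{(p-1)/(2p)},\ \kappa^{1/(2p+2)}\big\}.$$
We always have $\Gamma\le\kappa^{1/4}$, with equality when $N\ge\kappa$.

### A. Interconnection with an Algebraic Plant

**Theorem 4.1.** Let Assumption 2.1 hold, let $\eta\le1/L$, and suppose that
$$\epsilon\le\max\left\{\frac1{100\,\kappa^{1/4}},\ \frac1{150\,\Gamma\log_2\kappa}\right\}.\tag{7}$$
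Then every solution of (5) satisfies
$$\|v_k\|\le3\rho^k\|v_0\|,\qquad\rho=2^{-\eta m/4}.$$
In particular, the loop (2)–(3) is uniformly contracting.

*Proof:* See Appendix C. ∎

Informally, the fourth root arises because the coupling acts twice. An agent remembers its past for about $1/(\eta m)$ steps. During that time, a difference of unit size injects energy of order $\kappa\epsilon^2$ into the agents. The resulting motion must pass through $E$ again before other agents can store its peaks. The relevant loop gain is therefore $\kappa\epsilon^4$.

**Corollary 4.1.** Under the assumptions of Theorem 4.1, each periodic disturbance has a unique periodic response, which has the same period and attracts all trajectories. Each constant $d$ has a unique stationary point $u_\infty(d)$. For any disturbance sequence,
$$\|u_k-u_\infty(d_k)\|\le3\rho^k\|u_0-u_\infty(d_0)\|+\frac{3\sup_j\|H_{\rm diag}^{-1}(d_{j+1}-d_j)\|}{(1-\rho)(1-\epsilon)}.$$

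*Proof:* The first two claims follow from Banach's fixed-point theorem in the norm of Theorem 3.1. Subtracting the stationarity equations for $d$ and $d'$ shows that $v=u_\infty(d)-u_\infty(d')$ obeys
$$\|v\|\le\epsilon\|v\|+\|H_{\rm diag}^{-1}(d-d')\|.$$
The error $e_k=u_k-u_\infty(d_k)$ satisfies $e_{k+1}=P_ke_k+u_\infty(d_k)-u_\infty(d_{k+1})$ with $P_k\in\mathcal P$. Unrolling this recursion and applying Theorem 4.1 gives the bound. ∎

The point $u_\infty(d)$ is the Nash equilibrium studied in [1].

### B. Interconnection with an LTI Plant

**Theorem 4.2.** Let Assumption 2.1 hold, and let the sensitivity matrix of the stable plant (1) satisfy (7). There is $\eta^*>0$ such that, for every $\eta\in(0,\eta^*)$, any two trajectories of (1) and (3) with the same disturbance sequence approach each other exponentially. The constants are uniform over admissible objectives and disturbances.

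*Proof:* See Appendix D. ∎

## V. Worst-Case Networks

We now show that (7) is close to the best possible condition. The examples use quadratic input costs and a common one-sided output penalty:
$$\Phi_i^{(1)}(u)=\frac{a_i}2u^2,\quad a_i\in\{1,\kappa\},\qquad\Phi_i^{(2)}(y)=\frac12y^2+\frac{\kappa-1}2(y_+)^2.\tag{8}$$

**Theorem 5.1.** Consider the normalized setting. Let $r\ge2$ be an integer and $n\ge2$ a power of two, with
$$N\ge rn,\qquad\kappa\ge300(4n)^{r-1}.$$
There are an objective of the form (8) and a plant (2) with coupling
$$\epsilon=8\,(2/n)^{(r-1)/(2r)}$$
that have the following property. For every $\eta\in(0,1/L]$, some periodic disturbance produces two distinct periodic trajectories of (3). This disturbance can have arbitrarily small amplitude.

*Proof:* See Appendix E. ∎

The network is a ring of $r$ layers with $n$ agents each. In the first layer, inputs are expensive, and the agents act as gates that the disturbance opens and closes. In the other layers, inputs are cheap, and the agents act as registers that either load a value or hold it. Each register is loaded while the preceding layer displays the sign pattern of its row of a Hadamard-type matrix. A register layer thereby gains a factor of order $\sqrt n$, at the cost of multiplying the period by a factor of order $n$. The registers must hold their values for a whole period, which requires $\kappa\gtrsim(4n)^{r-1}$.

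Optimizing over $r$ and $n$ gives our main result.

**Theorem 5.2.** In the normalized setting, for all $N\ge2$, $\kappa\ge2$, and $\eta\in(0,1/L]$,
$$\frac1{150\,\Gamma\log_2\kappa}\le\epsilon^*\le\frac{400\sqrt{p+1}}\Gamma.$$
If $N\ge\kappa$, then
$$\frac1{100}\,\kappa^{-1/4}\le\epsilon^*\le70\,\kappa^{-1/4}.$$

*Proof:* See Appendix F. ∎

In particular, let $\kappa=N^s$ with $s>0$ fixed. Then $\epsilon^*=N^{-e(s)+o(1)}$ as $N\to\infty$, where $e(s)=\max_r\min\{s,r-1\}/(2r)$.

| $s$ | $(0,1]$ | $[1,\frac32]$ | $[\frac32,2]$ | $[2,\frac83]$ | $[\frac83,3]$ | $s\to\infty$ |
|---|---|---|---|---|---|---|
| $e(s)$ | $s/4$ | $1/4$ | $s/6$ | $1/3$ | $s/8$ | $\to1/2$ |

The condition of [1] has exponent $s$. The two certificates in Lemma 3.1 have exponent at least $\min\{s,1\}/2$, which exceeds $e(s)$ for every $s$.

**Remark 5.1.** The obstruction cannot be seen with quadratic objectives. If $\epsilon<1$, each individual matrix in $\mathcal P$ is Schur stable. Indeed, put $c_i=\eta(a_i+b_i)\in(0,1]$. An eigenpair with $|\lambda|\ge1$ would satisfy
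$$c_i|v_i|\le|\lambda-1+c_i|\,|v_i|\le c_i|(Ev)_i|$$
for all $i$, which contradicts $\|E\|<1$.

**Remark 5.2.** Theorem 5.1 limits contraction and uniqueness of the forced response. It does not assert that convergence fails under a constant disturbance, which is a weaker requirement. Our constants are not optimized, and (7) improves on Euclidean tests only for very large $\kappa$.

## VI. Conclusion

We determined how far the weak-coupling condition of [1] can be relaxed while retaining uniform contraction. For $N\ge\kappa$ scalar agents in the normalized setting, the order $\kappa^{-1}$ can be replaced by $\kappa^{-1/4}$ and by no larger order. For smaller networks, the limit is $1/\Gamma$ up to logarithmic factors. Removing those factors, finding sharp constants, and treating agents with several inputs remain open.

## Appendix

### A. Proof of Theorem 3.1

By (5) and equivalence of norms, item 4 implies item 1. Item 1 implies item 2. Given item 3, use the norm of Rota and Strang [12],
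$$\|v\|_*=\sup\{\rho^{-k}\|P_{k-1}\cdots P_0v\|:\ k\ge0,\ P_j\in\mathcal P\}.\tag{9}$$
It satisfies $\|v\|\le\|v\|_*\le\Lambda\|v\|$ and item 4.

It remains to derive item 3 from item 2. Take $d=0$ and quadratic costs centered at zero, with curvatures $\lambda_u\in(m_u,L_u)$ and $\lambda_y\in(m_y,L_y)$. The closed-loop matrix
$$P=(1-\eta\lambda_u)I-\eta\lambda_yH_{\rm diag}H$$
is Schur stable by item 2. Choose $\lambda_u$ so that $P$ is also invertible. Then $P^s-P^t$ is invertible for $s\ne t$.

Fix a horizon $k$. No row of $H$ vanishes, so for $u_0$ outside finitely many hyperplanes, the values $u_{i,0},\dots,u_{i,k-1}$ are distinct for each $i$, and so are $y_{i,0},\dots,y_{i,k-1}$.

Now prescribe any admissible slopes $a_{i,t},b_{i,t}$ for $t<k$. Modify $\nabla\Phi_i^{(1)}$ piecewise linearly in small disjoint neighborhoods of the points $u_{i,t}$. Keep its value at each such point, and give it slope $a_{i,t}$ nearby. All slopes can stay in $[m_u,L_u]$ because $\lambda_u$ is an interior point. Modify $\nabla\Phi_i^{(2)}$ in the same way, with slope $b_{i,t}/H_{ii}^2$ near $y_{i,t}$.

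The trajectory from $u_0$ is unchanged up to time $k$. The Jacobian of $u_0\mapsto u_k$ along it is the prescribed product of matrices in $\mathcal P$. By item 2, its norm is at most $\Lambda\rho^k$. ∎

### B. Proof of Lemma 3.1

Agents not mentioned below are decoupled. The coordinates we use span an invariant subspace, so we may restrict any norm to it.

1) Take $H=\begin{pmatrix}1&\epsilon\\\epsilon&1\end{pmatrix}$. If $I-\eta F$ contracts the norm defined by $Q\succ0$, then $v^\top QFv\ge0$ for all $v$. The set $\mathcal P$ is invariant under swapping the two agents. By averaging and scaling, we may therefore assume $Q=\begin{pmatrix}1&t\\t&1\end{pmatrix}$ with $|t|<1$.

Set either $a_1$ or $b_1$ to $\kappa$, and all other slopes to 1. This gives
$$F=I+H+(\kappa-1)\begin{pmatrix}1&s\\0&0\end{pmatrix},\qquad s\in\{0,\epsilon\}.$$
For $v=(-(s+t)/2,\,1)^\top$, the bounds $\|Q\|\le2$, $\|I+H\|\le3$, and $\|v\|^2\le2$ yield
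$$0\le v^\top QFv\le12-(\kappa-1)(s-t)^2/4.$$
Using both values of $s$, we obtain $\epsilon\le2\sqrt{48/(\kappa-1)}<14/\sqrt{\kappa-1}$.

2) Let $n$ be the largest power of two with $2n\le N$, and let $W$ be an $n\times n$ Hadamard matrix. Take
$$E=\frac\epsilon{\sqrt n}\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$
With all slopes equal to 1, we have $P=(1-2\eta)I-\eta E$. Every induced weighted maximum norm of $P$ is at least the spectral radius of its entrywise absolute value. This radius is $1-2\eta+\eta\epsilon\sqrt n$, which exceeds 1 because $n>N/4$. ∎

### C. Proof of Theorem 4.1

Condition (7) implies $\epsilon\le1$. Rewrite (5) as
$$v_{i,k+1}=(1-c_{i,k})v_{i,k}+c_{i,k}z_{i,k},\qquad \eta m\le c_{i,k}\le\eta L\le1,\quad|z_{i,k}|\le|w_{i,k}|,\tag{10}$$
where $c=\eta(a+b)$ and $z=bw/(a+b)$. Put $\gamma_i(s,t)=1-\prod_{s\le k<t}(1-c_{i,k})$. For $s<t$, iterating (10) gives
$$v_{i,t}=(1-\gamma_i(s,t))v_{i,s}+\gamma_i(s,t)\zeta_i(s,t),\qquad|\zeta_i(s,t)|\le\max_{s\le k<t}|w_{i,k}|.\tag{11}$$

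Set
$$h=\lceil1/(\eta L)\rceil,\qquad J=\lceil\log_2\kappa\rceil,\qquad K=2^Jh.$$
Then $1\le h\eta L\le2$ and $1\le K\eta m\le4$. For $0\le j\le J$, divide the integer interval $[0,K)$ into consecutive half-open *$j$-blocks* of length $2^jh$.

For a vector signal $f$ and a block $I$, define the seminorm
$$[f]_I=\Big(\sum_i\max_{k\in I}f_{i,k}^2\Big)^{1/2}.$$
Its square is subadditive over partitions of $I$, and $[f]_I\le\sqrt N\max_{k\in I}\|f_k\|$. Finally, let
$$X=\max_{0\le k\le K}\|v_k\|,\qquad M_j=\max\{[Ev]_I:\ I\text{ is a }j\text{-block}\}.$$
Subadditivity gives
$$M_j\le2^{(j-l)/2}M_l\qquad(l\le j).\tag{12}$$
Our aim is to prove $M_J\le X/10$. We begin with two lemmas.

**Lemma C.1.** Let $f_{t+1}=(1-\gamma_t)f_t+\gamma_t\zeta_t$ be a scalar recursion with $0\le\gamma_t\le\bar\gamma\le1$. Over any finite horizon,
$$\sum_t\gamma_tf_t^2\le f_0^2+\bar\gamma\sum_t\zeta_t^2,\qquad\sum_t(f_{t+1}-f_t)^2\le2\bar\gamma f_0^2+4\bar\gamma^2\sum_t\zeta_t^2.$$

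*Proof:* Convexity gives $f_{t+1}^2\le(1-\gamma_t)f_t^2+\gamma_t\zeta_t^2$. Summing proves the first bound. The second follows from the first and from $(f_{t+1}-f_t)^2\le2\bar\gamma\gamma_tf_t^2+2\bar\gamma^2\zeta_t^2$. ∎

Let $f^{(l)}_k$ denote the value of $f$ at the left endpoint of the $l$-block containing $k$. For a $j$-block $I$, define
$$\Delta_l(f)^2=\sum_{l\text{-blocks }[s,t)\subset I}\|f_t-f_s\|^2,\qquad R(f)^2=h\sum_{k\in I}\|f_{k+1}-f_k\|^2.$$

**Lemma C.2.** If $I$ is a $j$-block with left endpoint $s$, then for $0\le l\le j$,
$$[Ef^{(l)}]_I\le\epsilon\Big(\|f_s\|+\sum_{l'=l}^{j-1}\Delta_{l'}(f)\Big),\qquad[E(f-f^{(0)})]_I\le\epsilon R(f).$$

*Proof:* On $I$, we have $f^{(l)}=f_s+\sum_{l'=l}^{j-1}(f^{(l')}-f^{(l'+1)})$. Each value of $f^{(l')}-f^{(l'+1)}$ is either zero or the increment of $f$ across an $l'$-block in $I$. Bounding a maximum of squares by their sum gives
$$[E(f^{(l')}-f^{(l'+1)})]_I\le\epsilon\Delta_{l'}(f).$$
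This proves the first bound.

On a $0$-block $I'$, the Cauchy–Schwarz inequality bounds the square of entry $i$ of $E(f-f^{(0)})$ by $h\sum_{k\in I'}(E(f_{k+1}-f_k))_i^2$. Summing over $i$ and $I'\subset I$ proves the second bound. ∎

*Step 1: A bound independent of $N$.* Fix a $j$-block. Apply Lemma C.1 to (11) along its $l$-blocks, with $\bar\gamma=1$. Apply it also to (10), with $\bar\gamma=\eta L$ and $\|z_k\|\le\epsilon X$. After summing over agents, we obtain
$$\Delta_l(v)\le2X+2\cdot2^{(j-l)/2}M_l,\qquad R(v)\le2X+4\cdot2^{j/2}\epsilon X.\tag{13}$$
Lemma C.2 now yields
$$M_j\le\epsilon(3+2j)X+\epsilon\,2^{j/2}\Big(4\epsilon X+2\sum_{l<j}2^{-l/2}M_l\Big).\tag{14}$$

Suppose that $\epsilon\le\kappa^{-1/4}/100$. Since $J\le1+\log_2\kappa\le2.6\,\kappa^{1/4}$, we have $\epsilon J\le0.026$. Let $S=\sum_{j<J}2^{-j/2}M_j$. Using (14) and $\sum_{j\ge0}(3+2j)2^{-j/2}<27$, we find
$$S\le27\epsilon X+0.026\,(4\epsilon X+2S).$$
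Hence $S\le29\epsilon X$. Substituting this into (14) with $j=J$ gives
$$M_J\le\big(0.03+0.052+62\,\epsilon^2\sqrt{2\kappa}\big)X\le X/10.$$

*Step 2: A bound that uses $N$.* Let $\nu=\lceil\log_2N\rceil$ and $\delta=(2J+3)\epsilon$. We claim that
$$M_j\le\delta\big(X+2^{\nu/2}M_{j-\nu}\big)\qquad(\nu\le j\le J).\tag{15}$$
Fix a $j$-block $I$, and put $l=j-\nu$ and $Y=X+2^{\nu/2}M_l$. On each $l$-block $I'=[s,t)\subset I$, decompose
$$v=v^{(l)}+\phi+\psi,\qquad\phi_{i,k}=-\gamma_i(s,k)v_{i,s}.$$
Thus $\phi$ is the decay of the value stored at time $s$, and $\psi$ is the response to inputs within $I'$. We bound the three terms separately.

First, Lemma C.2, (12), and (13) give
$$[Ev^{(l)}]_I\le\epsilon(X+2\nu Y).$$

Second, (11) gives $\|\psi_k\|\le M_l$. Therefore
$$[E\psi]_I\le\epsilon\sqrt N\,M_l\le\epsilon\,2^{\nu/2}M_l.$$

Third, consider $\phi$ on one block $I'=[s,t)$, extended to time $t$ by the same formula. Set $\omega_{I'}^2=\sum_i\gamma_i(s,t)v_{i,s}^2$. Entry $i$ of $\phi$ starts at zero and is monotone. Its total variation is $\gamma_i(s,t)|v_{i,s}|$, and each of its steps has size at most $\eta L|v_{i,s}|$. Consequently, on $I'$,
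$$\Delta_{l'}(\phi)\le\omega_{I'}\quad(l'<l),\qquad R(\phi)^2\le h\eta L\,\omega_{I'}^2\le2\omega_{I'}^2.$$
Lemma C.2 gives $[E\phi]_{I'}\le\epsilon(l+2)\omega_{I'}$. The first inequality of Lemma C.1, applied to (11), gives
$$\sum_{I'\subset I}\omega_{I'}^2\le X^2+2^\nu M_l^2\le Y^2.$$
Hence $[E\phi]_I\le\epsilon(l+2)Y$.

The three bounds sum to $\epsilon(2\nu+l+3)Y\le\delta Y$, which proves (15).

To end the recursion, note that (14) gives $M_0\le7\epsilon X$. Substitute this and (12) into (14). Since $7\epsilon\le1.4\,\delta$, we obtain
$$M_j\le\delta X+1.4\,\delta^2\,2^{j/2}X\qquad(0\le j\le J).\tag{16}$$
Write $J=(q-1)\nu+j_0$ with $1\le j_0\le\nu$. Applying (15) $q-1$ times and then (16) yields
$$M_J\le1.4\,X\sum_{r=1}^{q+1}\delta^r\,2^{\min\{J,(r-1)\nu\}/2}\le1.4\,X\sum_{r\ge1}(\sqrt2\,\delta\Gamma)^r.$$
The last inequality uses
$$2^{\min\{J,(r-1)\nu\}}\le\min\{2\kappa,(2N)^{r-1}\}\le2^r\Gamma^{2r}.$$
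Suppose that $\epsilon\le1/(150\,\Gamma\log_2\kappa)$. Since $2J+3\le7\log_2\kappa$, we have $\sqrt2\,\delta\Gamma\le1/15$. Again, $M_J\le X/10$.

*Step 3: Exponential decay.* Under (7), one of the two preceding steps applies. By (11),
$$\|v_k\|\le(1-\eta m)^k\|v_0\|+X/10\qquad(0\le k\le K).$$
It follows that $X\le\frac{10}9\|v_0\|$ and
$$\|v_K\|\le\big(e^{-1}+\tfrac19\big)\|v_0\|\le\tfrac12\|v_0\|.$$
Repeating the argument on successive windows gives $\|v_k\|\le\frac{20}9\,2^{-k/K}\|v_0\|$. The theorem follows because $K\le4/(\eta m)$. ∎

### D. Proof of Theorem 4.2

Let $H_x=(I-A)^{-1}B$, $v=u-u'$, and $\xi=x-x'-H_xv$. Then $y-y'=Hv+C\xi$, and
$$v_{k+1}=P_kv_k-\eta H_{\rm diag}G_kC\xi_k,\qquad\xi_{k+1}=A\xi_k-H_x(v_{k+1}-v_k).$$
Here $P_k\in\mathcal P$, and $G_k$ is diagonal with entries in $[m_y,L_y]$.

By Theorem 4.1, the norm (9) satisfies $\|v\|\le\|v\|_*\le3\|v\|$ and has contraction factor $2^{-\eta m/4}\le1-\eta m/8$. Choose a norm $\|\cdot\|_A$ in which $A$ has induced norm $\alpha<1$. Since $\|P_k-I\|\le2\eta L$, there is a constant $c$, independent of $\eta$, the objective, and the disturbance, such that
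$$\begin{pmatrix}\|v_{k+1}\|_*\\\|\xi_{k+1}\|_A\end{pmatrix}\le\begin{pmatrix}1-\eta m/8&c\eta\\c\eta&\alpha+c\eta\end{pmatrix}\begin{pmatrix}\|v_k\|_*\\\|\xi_k\|_A\end{pmatrix}$$
entrywise. This nonnegative matrix is Schur stable whenever $8c^2\eta<m(1-\alpha-c\eta)$. That inequality holds for all sufficiently small $\eta$. ∎

### E. Proof of Theorem 5.1

We first construct a nonzero periodic solution of (5). We then realize it as the difference of two closed-loop trajectories. Recall that $\eta\kappa\le1/2$ in the normalized setting.

*Step 1: The plant.* Let $W$ be a Hadamard matrix of order $n/2$, and set
$$U=\begin{pmatrix}W&-W\\-W&W\end{pmatrix}.$$
Its entries are $\pm1$, each row $U_i$ sums to zero, and $\|U\|=\sqrt{2n}$.

Split $rn$ agents into layers $v^1,\dots,v^r\in\mathbb R^n$. Any remaining agents are decoupled, with $a_i=b_{i,k}=1$ and $v_i=0$. The agents in layer 1 are *gates*, with $a_i=\kappa$. The agents in the other layers are *registers*, with $a_i=1$. Define $w=-\hat Ev$ by
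$$w^1=8v^r,\qquad w^l=\frac8nUv^{l-1}\quad(2\le l\le r).$$
The matrix $\hat E$ is block cyclic and has zero diagonal. One block has norm 8, and the other $r-1$ blocks have norm $8\sqrt{2/n}$.

Choose a positive diagonal matrix $\Sigma$, constant on each layer, so that all these blocks have equal norm in $E=\Sigma\hat E\Sigma^{-1}$. Then $\|E\|$ is their geometric mean, $8(2/n)^{(r-1)/(2r)}$. The plant is $H=I+E$.

If $v$ solves (5) with $\hat E$, then $\Sigma v$ solves it with $E$ and the same slopes. We therefore work with $\hat E$ in Steps 2–4.

*Step 2: Choosing the slopes.* At each time, every agent has a target $\tau\in\{1,2\}$, specified in Step 3. Its possible next values are
$$V(b)=v+\eta\big(b(w-v)-av\big),\qquad b\in[1,\kappa].$$
Choose $b$ so that $V(b)$ is closest to $\tau$. The next value is then the median of $V(1)$, $V(\kappa)$, and $\tau$. It depends continuously on the network state, and it lies between $\tau$ and $V(b)$ for every $b\in[1,\kappa]$.

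Call a state *regular* if all entries of all layers lie in $[\frac34,\frac94]$ and those of layer $r$ lie in $[\frac34,\frac54]$. In a regular state, the following estimates hold.

- A gate has $w\in[6,10]$. Hence $V(\kappa)\ge v+\eta\kappa/2$ and $V(1)\le v-\eta\kappa/2$. In particular, $V(b)=v$ for some $b$.
- A register has $|w|\le6$, because the rows of $U$ sum to zero. Hence $|V(1)-v|\le11\eta$.
- A register with $w\ge3$ has $V(\kappa)\ge v+\eta\kappa/2$. A register with $w\le-3$ has $V(\kappa)\le v-\eta\kappa/2$.

Call $(\tau-v)_+$ the *deficit* of an agent and $(v-\tau)_+$ its *excess*. For one step from a regular state, these estimates imply:

**(a)** The distance from $v$ to any closed interval or half-line containing $\tau$ increases by at most $11\eta$.

**(b)** For a gate, or a register with $w\ge3$, the deficit decreases by at least $\eta\kappa/2$ or ends at zero. The same holds for the excess of a gate, or of a register with $w\le-3$.

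*Step 3: The targets.* Let $h_0=\lceil5/(2\eta\kappa)\rceil$, so that $h_0\le3/(\eta\kappa)$. For $\tau\in\{1,2\}^n$, define the procedure $\mathrm{Write}(l,\tau)$ recursively.

1. Set the targets of layer $l$ to $\tau$.
2. If $l=1$, wait $h_0$ steps.
3. If $l>1$, then for each $i=1,\dots,n$ and each $\sigma=\pm1$, run $\mathrm{Write}\big(l-1,(3\cdot\mathbf 1+\sigma U_i^\top)/2\big)$ and then wait $h_0$ steps.

One period consists of $\mathrm{Write}(r,\mathbf 1)$. This assigns a target to every agent from time zero, independently of the state. The durations satisfy $T_1=h_0$ and $T_l=2n(T_{l-1}+h_0)\le4nT_{l-1}$. The period $T=T_r$ therefore obeys
$$11\eta T\le33(4n)^{r-1}/\kappa\le1/8.\tag{17}$$

*Step 4: A periodic solution.* Let $\mathcal B$ be the box in which all entries lie in $[\frac78,\frac{17}8]$ and those of layer $r$ lie in $[\frac78,\frac98]$. Start in $\mathcal B$. Apply (a) with the interval $[1,2]$, and with $\{1\}$ for layer $r$. By (17) and induction on time, the state remains regular throughout the period. In particular, deficits and excesses never exceed $5/4\le h_0\eta\kappa/2$.

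We claim that, after $\mathrm{Write}(l,\tau)$ ends, every entry of layer $l$ stays within $1/8$ of its target until that layer receives new targets or the period ends.

For $l=1$, property (b) removes both deficit and excess in $h_0$ steps. The claim then follows from (a) and (17).

Let $l>1$, and assume the claim for $l-1$. During the wait associated with $(i,\sigma)$,
$$\sigma w_i^l\ge8\big(\tfrac12-\tfrac18\big)=3.$$
By (b), the wait with $\sigma=1$ removes the deficit of register $i$, and the wait with $\sigma=-1$ removes its excess. By (a) applied to half-lines, and by (17), each remains at most $1/8$ afterward. This proves the claim.

At time $T$, every layer is thus within $1/8$ of its last target, so the state lies in $\mathcal B$. The period map is a continuous self-map of $\mathcal B$. By Brouwer's theorem, it has a fixed point. Since $0\notin\mathcal B$, this gives a nonzero $T$-periodic solution of (5) with $T$-periodic slopes. Multiplying it by $\Sigma$, we obtain such a solution $v$ for $E$.

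*Step 5: The disturbance.* Let $g(y)=y+(\kappa-1)y_+$ be the output gradient in (8). For each $i$ and $k$, put
$$\Delta=(Hv_k)_i,\qquad\lambda=\frac{b_{i,k}-1}{\kappa-1}\in[0,1].$$
Let $y_{i,k}$ and $y'_{i,k}$ be the numbers $\lambda|\Delta|$ and $(\lambda-1)|\Delta|$, ordered so that $y_{i,k}-y'_{i,k}=\Delta$. Then
$$g(y_{i,k})-g(y'_{i,k})=b_{i,k}(Hv_k)_i.\tag{18}$$
Let $u'$ be the unique $T$-periodic solution of the stable linear recursion
$$u'_{i,k+1}=(1-\eta a_i)u'_{i,k}-\eta g(y'_{i,k}),$$
and set $d_k=y_k'-Hu_k'$. By construction, $u'$ solves (2)–(3).

Under the same disturbance, $u=u'+v$ has output $y$. By (5) and (18), it also solves (2)–(3). Both trajectories are $T$-periodic, and they are distinct. Finally, the gradients in (8) are positively homogeneous, so $(u,u',d)$ can be scaled by any positive number. ∎

### F. Proof of Theorem 5.2

The lower bounds on $\epsilon^*$ follow from Theorem 4.1.

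For the upper bounds, first note that $\epsilon^*\le2$. Indeed, couple two agents by $H_{12}=H_{21}=2$ and set all slopes to 1. Then $v=(1,-1,0,\dots,0)^\top$ is a constant solution of (5).

Let $r$ attain the maximum in (6), so that $2\le r\le p+1$. Put $\bar n=\min\{N,\kappa^{1/(r-1)}\}$. Then $\Gamma=\bar n^{(r-1)/(2r)}$. We claim that
$$\epsilon^*\le8\,(2400r/\bar n)^{(r-1)/(2r)}.\tag{19}$$

If $\bar n<1200r$, the right-hand side exceeds 2, and the claim holds. Otherwise, let $n\ge2$ be the largest power of two not exceeding $\bar n/(600r)$. Then $rn\le N$, and $4n\le\bar n/300$ gives $300(4n)^{r-1}\le\kappa$. Theorem 5.1 applies, and two distinct periodic trajectories are incompatible with (4). Since $n>\bar n/(1200r)$, this proves (19).

The right-hand side of (19) is at most $8\sqrt{2400r}/\Gamma\le400\sqrt{p+1}/\Gamma$. If $N\ge\kappa$, then $r=2$ and $\bar n=\kappa$, so it equals $8\cdot4800^{1/4}\kappa^{-1/4}<70\,\kappa^{-1/4}$. ∎
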